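# Limits of low-rank convexification for support vector machines with the 0–1 loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Cepeda, Gómez and Han relax the support vector machine with the 0–1 loss through convex hulls of rank-one quadratics with step function penalties. We determine how much hulls of higher rank can gain in the worst case. Suppose that the exact hull is imposed for every convex quadratic of rank at most $r$ in the margin variables. We prove that the worst relative gap, over all datasets with $p$ features, any number of points and any penalty, is $(r+1)^{-\Theta(1/p)}$, with absolute constants. The worst ratio between the optimum and the bound is $\Theta(1+p/\log(r+1))$. Thus a constant ratio requires rank exponential in $p$, although the objective has rank $p$. No fixed rank is exact, even with one feature. In the other direction, rank $(528/\varepsilon)^{p+5}$ guarantees a relative gap of at most $\varepsilon$, whatever the number of points.

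## 1 Introduction

Let $A\in\mathbb R^{n\times p}$ have rows $a_i^\top$, each a feature vector multiplied by its label, and let $\lambda>0$. The support vector machine (SVM) with the 0–1 loss is

$$\zeta=\min_{w\in\mathbb R^p}\ \|w\|^2+\lambda|V(w)|,\qquad V(w)=\{i:a_i^\top w<1\}.\tag{1}$$

In the margin variables $x=\mathbf 1-Aw$, the loss is a sum of step functions. Choi, Cepeda, Gómez and Han [9] build relaxations of (1) from the sets

$$\mathcal X_Q=\{(x,z,t)\in\mathbb R^n\times\{0,1\}^n\times\mathbb R:\ t\ge x^\top Qx,\ x_iz_i\ge0,\ x_i(1-z_i)\le0\ \ \forall i\},$$

where $Q\succeq0$, and from the one-sided sets $\mathcal X_Q^-$, which omit the constraints $x_iz_i\ge0$. They show that the hulls of the sets $\mathcal X_Q$, taken over all $Q$, together describe the ideal relaxation in a matrix variable [9, Proposition 5]. They then keep the matrices of rank one, whose hulls they compute.

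The natural way to improve this relaxation is to keep matrices of rank two, three, and so on. We ask how high the rank must be.

**Contributions and outline.** We impose all hulls of rank at most $r$ at once, ignoring the cost of describing them, and find the worst-case gap up to a constant in the exponent, for all $p$ and $r$. Rank one is always within a factor $p+1$ of the optimum, and rank $r$ improves this worst-case factor by only $O(\log(r+1))$. The lower bounds are explicit instances. The matching upper bounds hold for every instance.

The relaxations and the main theorem appear in §2, and earlier work in §3. The lower bounds are in §4. In §5 we derive valid inequalities from rank-$r$ hulls, and in §6 we use them to prove the upper bounds. Open questions are in §7.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $c(S)=\sum_{i\in S}c_i$. The vector $\mathbf 1_S$ is the indicator of $S$, the $e_j$ are unit vectors, and $\mathrm{Id}$ is the identity matrix. Unmarked norms are Euclidean, and $G^\dagger$ is the pseudoinverse of $G$. For a nonnegative integer vector $k$, let $|k|=\sum_jk_j$. A vector $w$ *violates* the points in $V(w)$. A maximum over the empty set is $0$.

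## 2 Rank-$r$ relaxations of support vector machines

Define the affine maps

$$x(w)=\mathbf 1-Aw,\qquad X(w,W)=x(w)x(w)^\top+A(W-ww^\top)A^\top .$$

The *rank-$r$ relaxation* of (1) is

$$\begin{aligned}\zeta_r=\inf\ &\operatorname{tr}W+\lambda\mathbf 1^\top z\\ \text{s.t. }&W\succeq ww^\top,\quad z\in[0,1]^n,\\ &\big(x(w),z,\langle Q,X(w,W)\rangle\big)\in\operatorname{cl\,conv}(\mathcal X_Q)\quad\text{for all }Q\succeq0\text{ of rank at most }r.\end{aligned}\tag{2}$$

Its one-sided version uses $\mathcal X_Q^-$ and has value $\zeta_r^-$. Every point $(w,ww^\top,\mathbf 1_{V(w)})$ is feasible, so $0\le\zeta_r^-\le\zeta_r\le\zeta$. Note also that $\zeta>0$.

The value $\zeta_1^-$ is that of the semidefinite formulation in [9, Proposition 10] with all subsets of points included. By [9, Proposition 5(b)], relaxation (2) also implies the ideal matrix-variable relaxation for every group of $r$ points. In addition, it uses quadratics that involve all $n$ points.

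Let

$$\Gamma(p,r)=\sup\Big\{\frac{\zeta-\zeta_r}{\zeta}:\ n\ge1,\ A\in\mathbb R^{n\times p},\ \lambda>0\Big\}$$

be the worst relative gap. The worst ratio $\zeta/\zeta_r$ is then $1/(1-\Gamma(p,r))$. Appending zero columns to $A$ shows that $\Gamma$ is nondecreasing in $p$.

**Theorem 1.** *For all integers $p,r\ge1$,*

$$\frac1{67}\min\Big\{1,\frac{\ln(r+1)}p\Big\}\ \le\ 1-\Gamma(p,r)\ \le\ \frac{16\ln(r+1)}p,\tag{3}$$

$$\frac1{64r}\ \le\ \Gamma(p,r)\ \le\ 528\,r^{-1/(p+5)}.\tag{4}$$

*If $p\ge4$, then also*

$$\Gamma(p,r)\ \ge\ \tfrac15(8r)^{-1/(p-3)}.\tag{5}$$

*The same bounds hold with $\zeta_r^-$ in place of $\zeta_r$.*

The lower bounds on $\Gamma$ are Propositions 3 and 5, proved for the stronger relaxation $\zeta_r$. The upper bounds are Propositions 9 and 10, proved for the weaker relaxation $\zeta_r^-$. Appendix A combines them into one formula.

**Corollary 1.** *There are absolute constants $0<c<C$ such that, for all $p,r\ge1$,*

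$$(r+1)^{-C/p}\le\Gamma(p,r)\le(r+1)^{-c/p}.$$

For $p\ge4$ and $0<\varepsilon<1$, the least rank that guarantees a relative gap $\varepsilon$ lies between $\frac18(1/(5\varepsilon))^{p-3}$ and $\lceil(528/\varepsilon)^{p+5}\rceil$. For a numerical example, the proof of Proposition 5 gives $\Gamma(30,r)\ge1/9$ for every $r\le6\cdot10^9$.

**On the scope of the theorem.** Rank $p$ does not suffice because $\mathcal X_Q$ does not contain the equations $x=\mathbf 1-Aw$. As in [9], they are imposed after the hulls are taken. The theorem concerns this approach, and it does not bound the size of arbitrary formulations. The instances in §4.2 have exponentially many points, widely varying entries and a large penalty, so they need not resemble typical data. The upper bounds concern the strength of (2), not the time needed to solve it.

## 3 Background

**Convexification with indicators.** Rank-one convexification was introduced by Atamtürk and Gómez [2] for sparse regression. Han and Gómez [13] give extended formulations for low-rank functions with indicators. For problem (1), the relaxation with one point per inequality is due to Cepeda, Gómez and Han [7], and [9] extends it to subsets. We know of no published bound on $\Gamma(p,r)$.

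The closest limitation result we know is that of Bodur, Del Pia, Dey, Molinaro and Pokutta [5]. For covering integer programs, they show that a round of cuts from $k$ aggregated inequalities gains only a factor logarithmic in $k$. Their aggregations use $k$ nonnegative multiplier vectors. The range of a rank-$r$ matrix can meet the nonnegative orthant in a cone with many more than $r$ extreme rays, so we need a different argument (Proposition 1). Our instances use a geometrically spaced grid, like the stretched grid of Bukh, Matoušek and Nivasch [6].

**Violated linear inequalities.** For minimizing the number of violated inequalities in $p$ variables, Helly's theorem gives an approximation factor $p+1$ [1, 3]. Corollary 3 adapts that argument. Saving a logarithmic factor by sampling goes back to Kearns and Li [15] and to Berman and Karpinski [4]. These results are algorithmic and do not bound the strength of convex hulls.

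In §6 we use four established ideas: the sampling estimates of Clarkson and Shor [10] and of Chazelle and Friedman [8], random grouping of points as in Soberón [17], sample compression [11], and representative families [16].

## 4 Points that survive every rank-$r$ hull

We first show that a hull of rank $r$ can detect small sign errors on only a few coordinates.

**Proposition 1.** *Let $Q\succeq0$ have rank at most $r$, and let $H\subseteq[n]$. There is $\pi\in\mathbb R_+^H$ with $\pi(H)\le r$ and the following property. Suppose that $x\in\mathbb R^n$, $z\in\{0,1\}^n$, $\Delta>0$ and $E\subseteq H$ satisfy $\pi(E)\le\frac12$ and*

$$(2z_i-1)x_i\ \ge\ \begin{cases}0,&i\notin H,\\ \Delta,&i\in H\setminus E,\\ -\Delta,&i\in E.\end{cases}$$

*Then $(x,z,x^\top Qx)\in\operatorname{cl\,conv}(\mathcal X_Q)$.*

*Proof.* Write $Q=F^\top F$ with $F\in\mathbb R^{r\times n}$. Let $F_H$ consist of the columns in $H$, and let $U\subseteq\mathbb R^H$ be its row space, of dimension $s\le r$.

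We take an Auerbach basis of $U$ in the $\ell_1$ norm. That is, choose $f^1,\dots,f^s$ in the $\ell_1$ unit ball of $U$ to maximize the absolute value of their determinant. By Cramer's rule, the coordinate functionals of this basis have norm at most one. The Hahn–Banach theorem extends them to vectors $g^j\in\mathbb R^H$ with $\|g^j\|_\infty\le1$. Put

$$P=\sum_jg^j(f^j)^\top,\qquad \pi_i=\sum_j|f^j_i|.$$

Then $\pi(H)\le r$ and $\|Pv\|_\infty\le\sum_i\pi_i|v_i|$ for all $v$. Moreover $(f^j)^\top P=(f^j)^\top$ for all $j$, so $F_HP=F_H$.

Let $v_i=2\Delta(2z_i-1)$ on $E$ and $v_i=0$ on $H\setminus E$. Then $\|Pv\|_\infty\le\Delta$, and $(2z_i-1)(x_i+v_i)\ge\Delta$ on $H$. Define $\xi=x+v-Pv$ on $H$ and $\xi=x$ elsewhere. We have $F\xi=Fx$ and $(2z_i-1)\xi_i\ge0$ for all $i$. Hence $(\xi,z,x^\top Qx)\in\mathcal X_Q$.

Finally, let $z'$ indicate the positive entries of $x-\xi$. As $Q(x-\xi)=0$, the point $((x-\xi)/\epsilon,z',0)$ belongs to $\mathcal X_Q$ for every $\epsilon>0$. Combine the two points with weights $1-\epsilon$ and $\epsilon$, and let $\epsilon\to0$. ∎

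The weights $\pi$ depend on $Q$, whereas we need one point that lies in all the hulls. We obtain it as the common mean of distributions that vary with $Q$.

**Proposition 2.** *Fix $(w,W,z)$. Suppose that for every $Q\succeq0$ of rank at most $r$ there is a finitely supported random pair $(u,y)\in\mathbb R^p\times\{0,1\}^n$ such that*

$$\mathbb Eu=w,\qquad \mathbb Euu^\top\preceq W,\qquad \mathbb Ey=z,$$

*and $(x(u),y,x(u)^\top Qx(u))$ always lies in $\operatorname{cl\,conv}(\mathcal X_Q)$. Then $(w,W,z)$ is feasible for (2).*

*Proof.* Clearly $W\succeq ww^\top$ and $z\in[0,1]^n$. Also $\mathbb E\,x(u)x(u)^\top=X(w,\mathbb Euu^\top)\preceq X(w,W)$. The hull is convex and is closed under increasing $t$, so the claim follows by taking expectations. ∎

### 4.1 One feature

**Proposition 3.** *Let $p=1$, $n=8r$, $a_i=1/\sqrt i$ and $\lambda=1$. Then $\zeta=n$ and $\zeta_r\le n-\frac18$. Consequently $\Gamma(p,r)\ge1/(64r)$ for all $p$.*

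*Proof.* A scalar $w$ satisfies $a_iw\ge1$ for at most $w^2$ indices. So $\zeta\ge n$, with equality at $w=0$.

Let $I=\{4r+1,\dots,8r\}$, $\eta=1/(5\sqrt n)$ and $\Delta=3/(10n)$. For $i\in I$, let $y^i$ indicate the indices $l>i$. The pair $(x(\sqrt i),y^i)$ satisfies all the sign constraints. Now consider the shifted point, for which

$$x_l(\sqrt i-\eta)=(\sqrt l-\sqrt i+\eta)/\sqrt l .$$

For $l\ne i$ we have $|\sqrt l-\sqrt i|\ge1/(2\sqrt n)$, so $(2y^i_l-1)x_l\ge\Delta$. For $l=i$ we have $|x_i|\le\sqrt2/(5n)\le\Delta$.

Given $Q$, apply Proposition 1 with $H=[n]$ and $E=\{i\}$. The shifted point, paired with $y^i$, lies in the hull whenever $\pi_i\le\frac12$. Fewer than $2r$ indices fail this condition, so we may choose $I'\subseteq I$ consisting of exactly $2r$ indices that meet it.

Draw $i$ uniformly from $I$. Set $y=y^i$, and set $u=\sqrt i-\eta$ if $i\in I'$ and $u=\sqrt i$ otherwise. The means $\mathbb Ey$ and $\mathbb Eu=\mathbb E\sqrt i-\eta/2$ do not depend on $Q$. Since

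$$(\sqrt i-\eta)^2\le i-\tfrac{\sqrt2}5+\tfrac1{200}\le i-\tfrac14,$$

we have $\mathbb Eu^2\le W:=\mathbb Ei-\frac18$. Proposition 2 gives a feasible point of value $W+n-\mathbb Ei=n-\frac18$. ∎

### 4.2 Many features

Fix integers $d,L\ge1$, and let $p=d+1$ and $M=4d+2$. Index the features by $0,\dots,d$. The instance $A(d,L)$ has two kinds of points:

- one *threshold point* $a_{j,s}=M^se_0-e_j$ for each $j\in[d]$ and $s\in\{0,\dots,L-1\}$;
- $L$ copies of the *blocking point* $a_b=-\sum_{j=1}^dM^{-b_j}a_{j,b_j}$ for each $b\in\mathbb Z_+^d$ with $|b|<L$.

**Proposition 4.** *(a) Every $w$ violates at least $L$ points of $A(d,L)$.*

*(b) Let $k$ be a random vector in $\{0,\dots,L\}^d$ with $\Pr(k\le b)\le\delta$ for all $b\in\mathbb Z_+^d$ with $|b|<L$. If $2r\delta<1$, then (2) has a feasible point with $\mathbf 1^\top z\le\mathbb E|k|/(1-2r\delta)$, and*

$$1-\Gamma(p,r)\le\frac{\mathbb E|k|}{(1-2r\delta)L}.\tag{6}$$

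*Proof.* (a) Let $b_j$ be the least $s$ with $a_{j,s}^\top w\ge1$, or $L$ if there is none. Then $w$ violates at least $|b|$ threshold points. If $|b|<L$, then $a_b^\top w<0$, so $w$ violates all $L$ copies of $a_b$.

(b) For $k\in\{0,\dots,L\}^d$, put $u(k)=(1,M^{k_1}-1,\dots,M^{k_d}-1)$. Then

$$x_{j,s}(u(k))=M^{k_j}-M^s,\qquad x_b(u(k))\le1+2d-\sum_jM^{k_j-b_j}.$$

In particular, $x_b(u(k))\le M/2$ always, and $x_b(u(k))\le-M/2$ unless $k\le b$.

Let $y(k)$ equal one at the threshold points with $s<k_j$ and zero at all other points. Let $E(k)$ be the set of blocking points, including copies, with $b\ge k$.

We now define the feasible point. Set $z=0$ on blocking points, and

$$z_{j,s}=\min\Big\{1,\frac{\Pr(k_j>s)}{1-2r\delta}\Big\},\quad w_0=1,\quad w_j=\sum_{s<L}(M^{s+1}-M^s)z_{j,s},\quad W=pM^{2L}\,\mathrm{Id}.$$

Given $Q$, apply Proposition 1 with $H$ the set of blocking points and $\Delta=M/2$. Call $k$ *good* if $\pi(E(k))\le\frac12$. For good $k$, the pair $(u(k),y(k))$ gives a point of the hull. Since $\mathbb E\,\pi(E(k))\le r\delta$, Markov's inequality shows that $k$ is good with probability at least $1-2r\delta$.

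Let $k'$ be $k$ conditioned on being good. Then $\Pr(k'_j>s)\le z_{j,s}$. The numbers $z_{j,s}$ are nonincreasing in $s$, so they are the tail probabilities of a distribution on $\{0,\dots,L\}$ that stochastically dominates $k'_j$. A monotone coupling in each coordinate gives $k''\ge k'$ with $\Pr(k''_j>s)=z_{j,s}$ for all $j,s$. This vector is good, because $E(k'')\subseteq E(k')$.

We have $\mathbb Ey(k'')=z$, $\mathbb Eu(k'')=w$ and $u(k'')u(k'')^\top\preceq W$. By Proposition 2, $(w,W,z)$ is feasible. The bound on $\mathbf 1^\top z$ follows by summing the tail probabilities.

The point does not depend on $\lambda$, and $\zeta\ge\lambda L$ by (a). Letting $\lambda\to\infty$ gives (6). ∎

Two choices of the random vector give the remaining lower bounds.

**Proposition 5.** *The right-hand inequality in (3) holds for all $p$, and (5) holds for $p\ge4$.*

*Proof.* Since $4r\le(r+1)^2$, for the first claim it is enough to show $1-\Gamma\le8\ln(4r)/p$. We may assume $8\ln(4r)<p$. Take $L=\lceil p/2\rceil$, and let the $k_j$ be independent Bernoulli variables with mean $\sigma=2\ln(4r)/d<1$.

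If $|b|<L$, then $b$ has at least $d/2$ zero entries. Thus $\Pr(k\le b)\le e^{-\sigma d/2}=1/(4r)$, and (6) gives $1-\Gamma\le2\sigma d/L\le8\ln(4r)/p$.

For the second claim, let $q\ge2$ be an integer with $(q/2)^{p-3}\ge8r$. Take $L=qd$, and let $k$ be uniform on the $\binom{qd-1}{d-1}$ vectors in $\mathbb Z_+^d$ with $|k|=(q-1)d$.

Fix $b$ with $|b|<L$. If $k\le b$, then $b-k$ is a nonnegative integer vector whose sum is a fixed number below $d$. Therefore

$$\Pr(k\le b)\le\binom{2d-2}{d-1}\Big/\binom{qd-1}{d-1}=\prod_{i=0}^{d-2}\frac{2d-2-i}{qd-1-i}\le\Big(\frac2q\Big)^{p-2}=:\delta .$$

The choice of $q$ gives $2r\delta\le1/(2q)$. By (6),

$$\Gamma(p,r)\ge1-\frac{1-1/q}{1-1/(2q)}=\frac1{2q-1}.$$

Taking $q=\lceil2(8r)^{1/(p-3)}\rceil$ proves (5). ∎

**Cardinality constrained version.** The experiments in [9] minimize $\|w\|^2$ subject to a budget on $|V(w)|$. The corresponding version of (2) minimizes $\operatorname{tr}W$ subject to the same budget on $\mathbf 1^\top z$. For this version, no fixed rank gives any guarantee.

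**Corollary 2.** *For $p=5$ and every $r$, there are feasible cardinality constrained instances whose relative gap is arbitrarily close to $1$.*

*Proof.* Use the second construction above with $d=3$ and $q=16r$. Its feasible point has $\mathbf 1^\top z\le L-L/(2q-1)\le L-1$. Set the budget to $L-1$, and append to $A$ the column $\epsilon\mathbf 1$, with coefficient $\omega$. Padded with zeros, the point stays feasible, and its value does not depend on $\epsilon>0$.

If $\epsilon\omega<1$, then $(w,\omega)$ violates the same points as $w/(1-\epsilon\omega)$ does in $A(3,L)$, so it exceeds the budget. The vector $(0,1/\epsilon)$ violates no point. Hence the optimum is $\epsilon^{-2}$, and we let $\epsilon\to0$. ∎

## 5 Valid inequalities from rank-$r$ hulls

For $B\subseteq[n]$, let

$$h(B)=\min\{\|u\|^2:a_i^\top u\ge1\ \ \forall i\in B\}\in[0,\infty],$$

and let $u_B$ be the unique minimizer when $h(B)<\infty$. We use two standard facts.

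**(F1)** There is $f\ge0$, supported on $B$, such that $f^\top x(u)\le0$ implies $\|u\|^2\ge h(B)$.

**(F2)** Some $B'\subseteq B$ with $|B'|\le p+1$ has $h(B')=h(B)$. If $h(B)<\infty$, we can take $|B'|\le p$ and $u_{B'}=u_B$.

To see these, suppose first that $h(B)<\infty$. The optimality conditions give $f\ge0$, supported on the tight constraints, with $A^\top f=u_B$. Then $f^\top x(u)=\|u_B\|^2-u_B^\top u$, and Cauchy–Schwarz gives (F1). If $h(B)=\infty$, Farkas' lemma gives $f$ with $f^\top x(u)=1$ for all $u$. In both cases, Carathéodory's theorem reduces the support of $f$ to the size stated in (F2).

**Proposition 6.** *Let $\mathcal B$ be a family of at most $r$ subsets of $[n]$. Let $c\in\mathbb R_+^n$ and $\gamma\in\mathbb R$ satisfy*

$$c(S)+\max\{h(B):B\in\mathcal B,\ B\cap S=\emptyset\}\ge\gamma\qquad\text{for all }S\subseteq[n].\tag{7}$$

*Then $\operatorname{tr}W+c^\top z\ge\gamma$ at every feasible point of the one-sided rank-$r$ relaxation.*

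*Proof.* Let $F$ have one row for each $B\in\mathcal B$, given by (F1). Put $G=FA$ and $g=F\mathbf 1$, so that $Fx(u)=g-Gu$. For $T\ge1$, define

$$\phi_T(v)=\|G^\dagger(g-v)\|^2+T\,\|(\mathrm{Id}-GG^\dagger)(g-v)\|^2 .$$

This convex quadratic is coercive in $v$ and nondecreasing in $T$.

Fix $S$. Let $h_S$ be the maximum in (7), and let $Y_S=\{v:v_B\le0\text{ whenever }B\cap S=\emptyset\}$. We claim that

$$\lim_{T\to\infty}\ \min_{v\in Y_S}\phi_T(v)\ge h_S .$$

Suppose that the limit is a finite number $C$. By coercivity, the minimizers have a limit point $v\in Y_S$. With $u=G^\dagger(g-v)$, it satisfies $\|u\|^2\le C$ and $g-v=Gu$. Thus $v=Fx(u)$, and (F1) gives $h_S\le C$, as claimed.

Now fix $\gamma'<\gamma$. If $y\in\{0,1\}^n$ has support $S$ and $\xi_i(1-y_i)\le0$ for all $i$, then $F\xi\in Y_S$. There are finitely many sets $S$, so for large $T$ every such pair satisfies $\phi_T(F\xi)+c^\top y\ge\gamma'$.

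Write $\phi_T(F\xi)=\xi^\top Q\xi+\alpha(\xi)$ with $\alpha$ affine. Then $Q\succeq0$ has rank at most $r$, and $t+\alpha(\xi)+c^\top y\ge\gamma'$ is valid for $\operatorname{cl\,conv}(\mathcal X_Q^-)$.

Let $\Pi=G^\dagger G$, an orthogonal projection. We have $\phi_T(Fx(w))=\|\Pi w\|^2$ and $A^\top QA=\Pi$. At a feasible point, therefore,

$$\gamma'-c^\top z\le\langle Q,X(w,W)\rangle+\alpha(x(w))=\|\Pi w\|^2+\langle\Pi,W-ww^\top\rangle=\langle\Pi,W\rangle\le\operatorname{tr}W .$$

Let $\gamma'\to\gamma$. ∎

**Corollary 3 (Rank one).** *Every instance satisfies $\zeta\le(p+1)\zeta_1^-$.*

*Proof.* Take a feasible point and let $N=\{i:z_i<1/(p+1)\}$. Choose $B\subseteq N$ by (F2). Then $z(B)<1$. Proposition 6, with $\mathcal B=\{B\}$ and $c=\gamma\mathbf 1_B$, gives $\operatorname{tr}W\ge\gamma(1-z(B))$ for every finite $\gamma\in[0,h(N)]$.

It follows that $h(N)$ is finite. So we may take $|B|\le p$, and then $h(N)\le(p+1)\operatorname{tr}W$. Finally,

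$$\zeta\le h(N)+\lambda(n-|N|)\le(p+1)(\operatorname{tr}W+\lambda\mathbf 1^\top z).\qquad∎$$

**Remark 1 (Size of the subsets).** This proof uses only multiples of $ff^\top$ with $f\ge0$ supported on at most $p+1$ points. The factor $p+1$ therefore holds for the finite semidefinite program of [9, Proposition 10] with all subsets of size at most $p+1$. By (3), no fixed rank improves its order.

## 6 Guarantees for SVM problems

### 6.1 Random blocks

A *$\theta$-sample* of a finite set contains each element independently with probability $1-e^{-\theta}$. The union of $\ell$ independent $\theta$-samples is an $\ell\theta$-sample.

Given *blocks* $D_1,\dots,D_m\subseteq[n]$ and $J\subseteq[m]$, write $D_J=\bigcup_{l\in J}D_l$. If $h(D_J)<\infty$, let $U_J$ be the set of indices of the blocks that contain a point violated by $u_{D_J}$.

The next estimate is of the type in [8, 10]. Appendix B gives a proof that needs no general position assumption.

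**Proposition 7.** *Fix the blocks and let $J$ be a $\theta$-sample of $[m]$. For every $v\ge0$,*

$$\Pr\big(h(D_J)<\infty\text{ and }|U_J|\ge v\big)\le2^pe^{-\theta v/2}.$$

We remove the dependence on $n$ by choosing the blocks at random and averaging the resulting inequalities.

**Proposition 8.** *Let $D_1,\dots,D_m$ be independent $\theta$-samples of $[n]$, let $\mu=\lambda/(m\theta)$, and let $\gamma\ge0$. Suppose that with probability at least $\sigma$ there is a family $\mathcal J$ of at most $r$ subsets of $[m]$ such that*

$$\mu|K|+\max\{h(D_J):J\in\mathcal J,\ J\cap K=\emptyset\}\ge\gamma\qquad\text{for all }K\subseteq[m].\tag{8}$$

*Then $\zeta_r^-\ge\sigma\gamma$.*

*Proof.* Let $c=\mu\sum_l\mathbf 1_{D_l}$, so that $\mathbb Ec_i\le\mu m\theta=\lambda$. Given $S\subseteq[n]$, let $K$ index the blocks that meet $S$. Then $c(S)\ge\mu|K|$, and $J\cap K=\emptyset$ implies $D_J\cap S=\emptyset$. Thus (8) implies (7) for $\mathcal B=\{D_J:J\in\mathcal J\}$.

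At any fixed feasible point, $\operatorname{tr}W+c^\top z$ is always nonnegative, and it is at least $\gamma$ with probability at least $\sigma$. Take expectations. ∎

### 6.2 Moderate rank

**Proposition 9.** *Every instance satisfies $\zeta_r^-\ge\frac1{67}\min\{1,\ln(r+1)/p\}\,\zeta$.*

*Proof.* Let $\ell=\min\{p,\lfloor\log_4r\rfloor\}$. Since $\ell+1\ge\min\{p,\log_4(r+1)\}$ and $48\ln4<67$, it is enough to prove $\zeta_r^-\ge(\ell+1)\zeta/(48p)$. For $\ell=0$, this follows from Corollary 3.

For $\ell\ge1$, use Proposition 8 with

$$m=2\ell,\qquad\theta=\frac{12p\lambda}{\ell\zeta},\qquad\mu=\frac{\zeta}{24p}.$$

Let $\mathcal J$ consist of all $\ell$-element subsets of $[m]$. Then $|\mathcal J|\le4^\ell\le\min\{r,4^p\}$.

For $J\in\mathcal J$, the set $D_J$ is an $\ell\theta$-sample of $[n]$. If $h(D_J)<\zeta/2$, then $u_{D_J}$ violates more than $\zeta/(2\lambda)$ points, by the definition of $\zeta$. Proposition 7, applied with single points as blocks, bounds the probability of this event by $2^pe^{-3p}$. Hence, with probability at least $1-8^pe^{-3p}\ge\frac12$, all $J\in\mathcal J$ have $h(D_J)\ge\zeta/2$.

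Every $K$ either is disjoint from some $J\in\mathcal J$ or has at least $\ell+1$ elements. So on this event (8) holds with

$$\gamma=\min\{\zeta/2,(\ell+1)\mu\}=(\ell+1)\zeta/(24p).\qquad∎$$

### 6.3 Large rank

We use the skew form of Bollobás' theorem, due to Frankl [12] and Kalai [14]:

> Let $(J_i,K_i)$, $i=1,\dots,s$, be pairs of sets with $|J_i|\le a$ and $|K_i|\le b$. If $J_i\cap K_i=\emptyset$ for all $i$, and $J_i\cap K_j\ne\emptyset$ for all $i<j$, then $s\le\binom{a+b}a$.

**Proposition 10.** *Every instance satisfies $\zeta_r^-\ge(1-528\,r^{-1/(p+5)})\,\zeta$.*

*Proof.* Let $R=r^{1/(p+5)}$. We may assume $R>528$. Then $q=\lfloor R/88\rfloor$ satisfies $q\ge6$ and $5/q\le528/R$. We show $\zeta_r^-\ge(1-5/q)\zeta$, using Proposition 8 with

$$m=8pq^4,\qquad\theta=\frac\lambda{q\zeta},\qquad\mu=\frac{q\zeta}m .$$

*Step 1: the blocks nearly preserve the optimum.* We claim that, with probability at least $1-1/q$,

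$$h(D_J)+\mu|U_J|\ge(1-3/q)\zeta\qquad\text{for all }J\subseteq[m]\text{ with }h(D_J)<\infty.\tag{9}$$

By (F2), it is enough to treat $|J|\le p$. Fix such a $J$, condition on its blocks, and suppose $h(D_J)<\infty$. Put $t=\min\{1,\lambda|V(u_{D_J})|/\zeta\}$. Then $h(D_J)\ge(1-t)\zeta$.

Each index outside $J$ belongs to $U_J$ independently, with probability at least $\rho=1-e^{-t/q}$. Here $t/q-1/q^2\le\rho\le1/q$. So $|U_J|$ stochastically dominates a binomial variable $Y$ with parameters $m-p$ and $\rho$, whose mean satisfies

$$mt/q-2m/q^2\le\mathbb EY\le m/q .$$

Chernoff's bound gives $\Pr(Y<\mathbb EY-m/q^2)\le e^{-m/(2q^3)}=e^{-4pq}$. Except with this probability, $\mu|U_J|\ge(t-3/q)\zeta$, which yields (9) for $J$.

There are at most $(em/p)^p=(8eq^4)^p$ sets $J$ to consider, and $(8eq^4e^{-4q})^p\le1/q$. This proves the claim. From now on, fix blocks that satisfy (9).

*Step 2: a few samples of blocks suffice.* Let $K\subseteq[m]$ have $|K|\le m/q$. Say that $N\subseteq[m]$ *serves* $K$ if

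$$|N\cap K|\le15pq\qquad\text{and}\qquad\mu|K|+h(D_{N\setminus K})\ge(1-4/q)\zeta .$$

Let $N$ be a $(6pq^2/m)$-sample of $[m]$. Since $\mathbb E|N\cap K|\le6pq$, the first condition fails with probability at most $0.4$.

For the second condition, apply Proposition 7 to the blocks outside $K$, with $v=m/q^2$. Except with probability $2^pe^{-3p}\le0.1$, either $h(D_{N\setminus K})=\infty$ or $|U_{N\setminus K}|\le|K|+m/q^2$. The condition is immediate in the first case and follows from (9) in the second.

Thus $N$ serves $K$ with probability at least $\frac12$. There are fewer than $2^m$ sets $K$ with $|K|\le m/q$. Taking $m$ independent samples and a union bound, we find $N_1,\dots,N_m$ such that each of these sets is served by some $N_i$.

*Step 3: a few subsets of each sample suffice.* Fix one of these samples $N$. List the sets $J\subseteq N$ with $|J|\le p+1$ in nonincreasing order of $h(D_J)$. For each $K'\subseteq N$ with $|K'|\le15pq$, keep the first set in the list that is disjoint from $K'$. By (F2), this set satisfies $h(D_J)\ge h(D_{N\setminus K'})$.

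Let $J_1,J_2,\dots$ be the kept sets in list order, and let $K_i$ be a set for which $J_i$ was kept. Then $J_i\cap K_i=\emptyset$, and $J_i\cap K_j\ne\emptyset$ for $i<j$. The number of kept sets is therefore at most

$$\binom{15pq+p+1}{p+1}\le(16eq)^{p+1}\le(44q)^{p+1}.$$

Let $\mathcal J$ collect the kept sets of all $m$ samples. Using $8p\le2^{p+2}$, we get

$$|\mathcal J|\le8pq^4(44q)^{p+1}\le(88q)^{p+5}\le r .$$

Condition (8) holds with $\gamma=(1-4/q)\zeta$. Indeed, if $|K|>m/q$, then $\mu|K|>\zeta$. Otherwise, take a sample $N$ that serves $K$, and use the set kept for $K'=N\cap K$. Proposition 8 now gives $\zeta_r^-\ge(1-1/q)(1-4/q)\zeta\ge(1-5/q)\zeta$. ∎

This completes the proof of Theorem 1.

## 7 Conclusions

For SVMs with the 0–1 loss, rank-one convexification has worst-case ratio of order $p$. Exact hulls of any rank polynomial in $p$ improve this by only a factor $O(\log p)$, and a constant ratio takes rank $2^{\Theta(p)}$. For fixed $p$, the gap nevertheless tends to zero as the rank grows, uniformly in the number of points.

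Two questions remain open. For $p\ge4$, we have located the exponent of $1/\varepsilon$ in the required rank only between $p-3$ and $p+5$. We also do not know the worst-case gap when $n$ is bounded by a polynomial in $p$.

## References

1. E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.* 209, 1998.
2. A. Atamtürk and A. Gómez. Rank-one convexification for sparse regression. arXiv:1901.10334.
3. S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* 54, 1997.
4. P. Berman and M. Karpinski. Approximating minimum unsatisfiability of linear equations. *SODA*, 2002.
5. M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro and S. Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. arXiv:1606.08951.
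6. B. Bukh, J. Matoušek and G. Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. *Israel J. Math.* 182, 2011.
7. V. Cepeda, A. Gómez and S. Han. Robust support vector machines via conic optimization. arXiv:2402.01797.
8. B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica* 10, 1990.
9. S. Choi, V. Cepeda, A. Gómez and S. Han. Rank-one convexification for quadratic optimization problems with step function penalties. arXiv:2504.16330.
10. K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
11. S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Mach. Learn.* 21, 1995.
12. P. Frankl. An extremal problem for two families of sets. *European J. Combin.* 3, 1982.
13. S. Han and A. Gómez. Compact extended formulations for low-rank functions with indicator variables. *Math. Oper. Res.*, 2024.
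14. G. Kalai. Intersection patterns of convex sets. *Israel J. Math.* 48, 1984.
15. M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.* 22, 1993.
16. B. Monien. How to find long paths efficiently. *Ann. Discrete Math.* 25, 1985.
17. P. Soberón. Robust Tverberg and colourful Carathéodory results via random choice. *Combin. Probab. Comput.* 27, 2018.

## Appendix A: Proof of Corollary 1

Let $s=\ln(r+1)/p$ and $g=-\ln\Gamma(p,r)$. We must show that $g/s$ lies between two positive absolute constants.

By (3), $g\ge1-\Gamma\ge\min\{1,s\}/67$. By (4) and $p+5\le6p$, we have $g\ge s/6-7$. Using the first bound for $s\le84$ and the second for $s>84$ bounds $g/s$ from below.

If $s\le1/32$, then (3) gives $\Gamma\ge1-16s\ge e^{-32s}$, so $g\le32s$. For all $s$ we have $g\le4s+\ln64$, by (5) when $p\ge4$ and by (4) when $p\le3$. This bounds $g/s$ from above when $s>1/32$. ∎

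## Appendix B: Proof of Proposition 7

Fix an order on the sets $I\subseteq[m]$ with $|I|\le p$ and $h(D_I)<\infty$. When $h(D_J)<\infty$, let $I(J)$ be the first such set with $I\subseteq J$ and $u_{D_I}=u_{D_J}$. It exists by (F2), and $U_{I(J)}=U_J$.

The event $I(J)=I$ occurs exactly when three conditions hold:

- $I\subseteq J$;
- $J\cap U_I=\emptyset$;
- $J$ contains no earlier set $I'$ with $u_{D_{I'}}=u_{D_I}$.

The sets $I$ and $U_I$ are disjoint. Given the first two conditions, the third is a decreasing event in the remaining indices, so its conditional probability $\psi_I(\theta)$ is nonincreasing in $\theta$. Since $1-e^{-\theta}\le2(1-e^{-\theta/2})$,

$$\Pr\nolimits_\theta(I(J)=I)=(1-e^{-\theta})^{|I|}e^{-\theta|U_I|}\psi_I(\theta)\le2^pe^{-\theta|U_I|/2}\,\Pr\nolimits_{\theta/2}(I(J)=I).$$

Sum over the sets $I$ with $|U_I|\ge v$. The events on the right are disjoint, so their probabilities add up to at most one. ∎
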